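\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Quantum Query Complexity of Escaping from Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the number of quantum evaluation queries needed to find an $\epsilon$-approximate second-order stationary point of a function $f\colon\R^n\to\R$ with Lipschitz gradient and Hessian. Zhang, Leng, and Li proved an upper bound of $\tilde O(\log^2(n)/\epsilon^{1.75})$ and asked whether a quantum speedup in $1/\epsilon$ is possible. We show that the complexity is $\tilde\Theta(\min\{1/\epsilon^{1.75},\,n^{1/3}/\epsilon^{1.5}\})$ in every dimension $n\ge\poly(\log(1/\epsilon))$, and we also determine its dependence on the Lipschitz constants and the initial gap. The upper bound adapts classical methods that reuse a Hessian. The main new result is the lower bound, which holds even when exact gradients can be queried in superposition. Its proof rests on a direct product bound for solving many linear systems that share one matrix.
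\end{abstract}

\section{Introduction}
A point with a small gradient can be a poor solution of a nonconvex problem, because it may be a saddle point. Algorithms for nonconvex optimization are therefore often asked to \emph{escape from saddle points} and return an approximate local minimum. The standard assumptions on $f\colon\R^n\to\R$ are the following:
\begin{itemize}
\item $\nabla f$ is $\ell$-Lipschitz ($f$ is \emph{$\ell$-smooth}), and $\nabla^2f$ is $\rho$-Lipschitz in operator norm;
\item the initial gap satisfies $f(0)-\inf f\le\Delta$.
\end{itemize}
Following~\cite{NP06}, a point $x$ is an \emph{$\epsilon$-approximate local minimum}, or second-order stationary point, if
\begin{align}\label{eqn:sosp}
\|\nabla f(x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}.
\end{align}

Zhang, Leng, and Li~\cite{ZLL21} gave a quantum algorithm that finds such a point with $\tilde O(\log^2(n)/\epsilon^{1.75})$ queries to the evaluation oracle
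\begin{align}\label{eqn:oracle}
U_f|x\rangle|0\rangle=|x\rangle|f(x)\rangle .
\end{align}
One factor of $\log n$ was later removed~\cite{CLLLZ22}. The exponent $1.75$ is that of classical accelerated gradient methods, and~\cite{ZLL21} asked whether quantum algorithms can do better.

The answer has to depend on the dimension. Classically, a point with a small gradient can be found with about $n+n^{1/3}/\epsilon^{1.5}$ gradient queries~\cite{ABSZ25,CLLZ25}, which is fewer than $1/\epsilon^{1.75}$ when $n\ll\epsilon^{-3/4}$. In this range the usual method for quantum lower bounds in optimization is not available. That method hides one direction per query in a space whose dimension exceeds the number of queries, whereas here the algorithm makes far more queries than there are dimensions.

\subsection{Contributions}
We determine the quantum query complexity in both ranges.

\begin{theorem}[Main result, informal]\label{thm:main}
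Fix $\ell,\rho,\Delta$. For every $n\ge\poly(\log(1/\epsilon))$, the number of queries to~\eqref{eqn:oracle} that is necessary and sufficient to find an $\epsilon$-approximate local minimum is
\[
\tilde\Theta\Big(\min\Big\{\frac1{\epsilon^{1.75}},\ \frac{n^{1/3}}{\epsilon^{1.5}}\Big\}\Big),
\]
where $\tilde\Theta$ hides powers of $\log(n/\epsilon)$. The lower bound also holds for quantum gradient queries.
\end{theorem}

The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. They give the complexity as $\tilde\Theta(\min\{\sqrt\kappa\,T,\ n+n^{1/3}T\})$, where
\begin{align}\label{eqn:kT}
\kappa:=\frac{\ell}{\sqrt{\rho\epsilon}}\ge1,\qquad T:=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\ge1 .
\end{align}
Thus the bound of~\cite{ZLL21} can be improved by a polynomial factor when $n$ is polynomially smaller than $\epsilon^{-3/4}$, and not otherwise. The optimal algorithm uses the quantum computer only to estimate gradients. So in none of these dimensions is there a polynomial quantum speedup over classical gradient methods.

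The upper bound is a short adaptation of known classical ideas, and most of the paper concerns the lower bound. Our hard function forces an algorithm to solve $m$ linear systems with a common matrix of size $mk$, each of which takes about $k$ matrix--vector products. The function tests each solution at a \emph{gate} before it lets the algorithm continue. To show that the costs of the $m$ systems add up for a quantum algorithm, we use three ideas.
\begin{itemize}
\item \emph{A Fourier bound for minors.} Queries may have arbitrary precision, so we measure a computation by the number of matrix--vector products on which each of its terms depends. We show that large minors of the solution matrix are nearly orthogonal to all functions that use few products (Lemma~\ref{lem:fourier}).
\item \emph{Gates built from a sketch.} A gate that contains the solution would itself depend on too many products. We build all $m$ gates from a small random sketch of the solutions, masked by Gaussian noise.
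\item \emph{Reading solutions without measuring them.} A measurement at one gate can ruin the rest of the computation. We instead weight each computational path by a determinant formed from the vectors it presents at the gates. This gives a polynomial in one complex variable, whose value at zero we bound by subharmonicity.
\end{itemize}

\begin{table}[htbp]
\centering\small
\begin{tabular}{cccc}
\hline
Reference & Queries & Oracle & Comment\\\hline
\cite{JNJ18} & $\tilde O(\log^6(n)/\epsilon^{1.75})$ & Gradient & \\
\cite{ZLL21} & $\tilde O(\log^2(n)/\epsilon^{1.75})$ & Quantum evaluation & \\
\cite{CLLLZ22} & $\tilde O(\log(n)/\epsilon^{1.75})$ & Quantum evaluation & \\
\cite{ABSZ25,CLLZ25} & $\tilde O(n+n^{1/3}/\epsilon^{1.5})$ & Gradient & small gradient only\\\hline
\cite{Zhou26,ZWZ26} & $\Omega(1/\epsilon^{1.75})$ & Gradient & large $n$\\
\cite{Wu26} & $\Omega(\min\{n^{1/3}/\epsilon^{1.5},1/\epsilon^{2.25}\})$ & Gradient & no bound on $\ell$\\
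\cite{ZL23} & $\Omega(1/\epsilon^{1.5})$ & Quantum derivatives & large $n$\\\hline\hline
\textbf{this work} & $\tilde\Theta(\min\{1/\epsilon^{1.75},n^{1/3}/\epsilon^{1.5}\})$ & Quantum evaluation & $n\ge\poly(\log(1/\epsilon))$\\\hline
\end{tabular}
\caption{Upper and lower bounds for fixed $\ell,\rho,\Delta$.}
\end{table}

\subsection{Related Work}
Gradient methods that find approximate local minima with $\tilde O(1/\epsilon^{1.75})$ queries, up to powers of $\log n$, include~\cite{JNJ18,ZL21}. Doikov, Chayti, and Jaggi~\cite{DCJ23} analyzed the reuse of one Hessian over many iterations. The rate $n+n^{1/3}/\epsilon^{1.5}$ for first-order stationary points is due to Adil, Bullins, Sidford, and Zhang~\cite{ABSZ25} and to Chen, Liu, Luo, and Zhang~\cite{CLLZ25}. Our algorithm takes from~\cite{ABSZ25} the use of an old Hessian as a preconditioner. It combines this with Newton and negative curvature steps in the style of~\cite{ROW20}, and with Jordan's gradient algorithm~\cite{Jor05} as in~\cite{ZLL21}.

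Building on~\cite{CDHS}, the classical lower bound $\Omega(1/\epsilon^{1.75})$ was proved for deterministic algorithms in~\cite{Zhou26} and for randomized algorithms in~\cite{ZWZ26}. The closest classical result to ours is the dimension-dependent bound of Wu et al.~\cite{Wu26}. They also use many tasks that share one matrix, together with a hierarchy of registers that allows coordinates to be reused. Their analysis conditions on the transcript of the algorithm, and a quantum algorithm has no transcript.

Quantum lower bounds in high dimension were proved by the hybrid argument~\cite{BBBV97} in~\cite{GKNS21,ZL23}. For real matrix--vector products, Childs~\cite{Chi26} and Augustino et al.~\cite{ACF26} introduced the Fourier rank method. It yields, for example, a nearly tight bound for minimizing a single strongly convex quadratic. Our spaces $\cV_R$ are a version of Fourier rank on the unitary group. What we add is a bound for many systems at once, with exponentially small error, that remains valid when the oracle tests the solutions.

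\subsection{Open Questions}
\begin{itemize}
\item What are the exact logarithmic factors? We have not tried to optimize those in our lower bound.
\item Does the same dimension-dependent quantum bound hold for first-order stationary points? Our hard function is allowed to have strict saddle points.
\item What happens when $n$ is below the polylogarithmic threshold of Theorem~\ref{thm:lower}?
\end{itemize}

\subsection{Organization}
Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:gates} proves the direct product bound, and Section~\ref{sec:lower} derives the lower bound from it. Auxiliary lemmas and cited results are in Appendix~\ref{app:aux}.

Algorithms have finite-dimensional registers. Their query points and outputs therefore lie in a finite set $X\subset\R^n$. The set $X$ and the precision of the oracle may depend arbitrarily on the parameters of the problem, and only queries are counted. Replacing $f(x)$ by $\sqrt{\rho/\epsilon^3}\,f(\sqrt{\epsilon/\rho}\,x)$ changes $(\ell,\rho,\Delta,\epsilon)$ into $(\kappa,1,T,1)$, so the complexity depends only on $n,\kappa,T$.

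\section{Escape from Saddle Points by Reusing Hessians}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $0<\delta<1$ and $\iota=\log(2n\kappa T/\delta)$. A quantum algorithm finds an $\epsilon$-approximate local minimum with probability at least $1-\delta$ using
\[
O\big(\min\{\sqrt\kappa\,T\iota,\ n+n^{1/3}T\iota\}\big)
\]
queries to a sufficiently precise evaluation oracle.
\end{theorem}

We normalize $\rho=\epsilon=1$. Algorithm~\ref{alg} keeps a symmetric matrix $\bar H$ with $\|\bar H-\nabla^2f(x)\|\le h$ at the current point $x$. It does so in one of two ways. Either $h=\kappa$ and $\bar H=0$, or $h=\lceil n^{2/3}\rceil$ and $\bar H$ is recomputed from $n$ Hessian--vector products every $h$ iterations. The second way is valid because every step has length $1/4$. Below, $T_q$ is the Chebyshev polynomial of degree $q=\lceil C\sqrt h\,\iota\rceil$, for a large constant $C$.

\begin{algorithm}[htbp]
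\caption{Newton and Negative Curvature Steps with a Reused Hessian.}\label{alg}
$x\leftarrow0$\;
\While{true}{
Update $\bar H$ if it is due, and write $H=\nabla^2f(x)$, $g=\nabla f(x)$, $B=\bar H+3h\,\Id$\;
\eIf{$\lambda_{\min}(\bar H)<-2h$}{
$v\leftarrow$ a corresponding eigenvector of $\bar H$, and $w\leftarrow0$\;}{
$v\leftarrow B^{-1/2}T_q(\Id-2A)z_0$, where $A=B^{-1/2}(H+\frac14\Id)B^{-1/2}$ and $z_0$ is a random unit vector\;
$w\leftarrow$ result of $q$ Chebyshev iterations for $(H+\Id)w=-g$, with preconditioner $B$ and spectral interval $[\frac1{8h},1]$\;}
If one of $x\pm\frac v{4\|v\|}$ and $x+\frac w{4\|w\|}$ is defined and lowers $f$ by $\frac1{400}$, move there; otherwise output $x+w$\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $400T+1$ iterations. Each uses $O(q)$ values, gradients, and Hessian--vector products, which we first assume to be exact. A direction $v$ with $v^THv\le-\frac14\|v\|^2$ lowers $f$ by at least $\frac1{128}-\frac1{384}=\frac1{192}$ for one of the two signs. The first branch always produces such a direction. In the second branch,
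\[
B\succeq h\,\Id,\qquad H+2h\,\Id\preceq B\preceq H+4h\,\Id,\qquad-3\,\Id\preceq A\preceq\Id .
\]

Suppose that $\lambda_{\min}(H)\le-\frac12$. Testing on the corresponding eigenvector gives $\lambda_{\min}(A)\le-\frac1{16h}$. Let $a$ be the coordinate of $z_0$ along a lowest eigenvector of $A$. Then $z=T_q(\Id-2A)z_0$ satisfies
\[
z^TAz\le1-\frac{a^2}{16h}\,T_q\Big(1+\frac1{8h}\Big)^2\le-1,
\]
except with probability $\delta/(1000T)$. So $v^THv<-\frac14\|v\|^2$, and the algorithm moves.

Suppose that $\lambda_{\min}(H)>-\frac12$. Then $H+\Id\preceq B\preceq8h(H+\Id)$. Since $\|g\|\le\sqrt{2\kappa T}$, the Chebyshev iteration achieves $\|(H+\Id)w+g\|\le\frac1{16}$. If $\|w\|\le\frac14$, then $\|\nabla f(x+w)\|\le\frac1{16}+\frac14+\frac1{32}$ and $\nabla^2f(x+w)\succeq-\frac34\Id$, so $x+w$ is a valid output. Otherwise $u=w/(4\|w\|)$ satisfies
\[
f(x+u)-f(x)\le\tfrac1{64}-u^T(H+\Id)u+\tfrac12u^THu+\tfrac1{384}\le\tfrac1{64}-\tfrac3{64}+\tfrac1{384},
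\]
and the algorithm moves.

Finally, Lemma~\ref{lem:jordan} and finite differences give a gradient or a Hessian--vector product with $O(1)$ queries, with error and failure probability as small as we wish. The conclusions above hold with slack, and the Chebyshev recurrences amplify errors by a factor that depends only on $n,\kappa,T,\delta$. Hence they remain true for a sufficiently precise oracle. The two choices of $h$ cost $O(\sqrt\kappa\,T\iota)$ and $O(n+nT/h+\sqrt h\,T\iota)$ queries.
\end{proof}

\section{Many Linear Systems with One Matrix}\label{sec:gates}
In the rest of the paper, $L$ is an integer larger than an absolute constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. We fix integers $m\ge L^9$ and $k\ge2$ with $mk\le2^L$, and set
\begin{align}\label{eqn:params}
d:=mk,\qquad r:=\sqrt{1-1/k},\qquad s:=L^6,\qquad\alpha:=2^{-9}.
\end{align}
Complex inner products are linear in the second argument.

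\subsection{Transfer Matrices and Gates}
Write a unitary $W\in U(d)$ in blocks $W_{11},W_{12},W_{21},W_{22}$ according to $\Cx^d=\Cx^m\oplus\Cx^{d-m}$. Define its \emph{transfer matrix}, and a linear residual map on $u,y\in\Cx^m$ and $w\in\Cx^{d-m}$, by
\begin{align*}
\Theta&:=rW_{11}+r^2W_{12}(\Id-rW_{22})^{-1}W_{21},\\
\cR(u,y,w)&:=\sqrt k\,\big[\,rW(u,\sqrt k\,w)-(y,\sqrt k\,w)\,\big].
\end{align*}
Let $\mu$ be the probability measure on $U(d)$ with density $|\det(\Id-rW_{22})|^2/Z$ with respect to Haar measure. The next lemma is proved in Appendix~\ref{app:transfer}.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] For each $u$ there is $w$ with $\cR(u,\Theta u,w)=0$ and $\|(\Theta u,w)\|\le\|u\|$. Moreover $\|\cR\|\le2k$, and $\|y-\Theta u\|\le2\|\cR(u,y,w)\|$ for all $u,y,w$.
\item[(b)] For $I,J\subseteq[m]$ of the same size $j\geq 0$,
\[
\det(\Id-rW_{22})\det\Theta_{J,I}=\sum_{S\subseteq[d]\setminus[m]}(-1)^{|S|}r^{j+|S|}\det W_{J\cup S,\,I\cup S}.
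\]
\item[(c)] $Z\ge1$, and $\E_\mu\|\Theta e_i\|^2\ge4\alpha$ for every $i\in[m]$.
\end{enumerate}
\end{lemma}

We use $s$ independent matrices $W_1,\dots,W_s\sim\mu$, with transfer matrices $\Theta_b$. For $i\in[m]$, the $i$th system has the right-hand side and the solution
\[
\hat u_i:=s^{-1/2}(e_i)_{b\le s},\qquad\hat y_i:=s^{-1/2}(\Theta_be_i)_{b\le s}\qquad\text{in }\Cx^{sm}.
\]

We now build a test for each solution. Let $m'=\lceil m/L^2\rceil$ and $\beta=m/m'\le L^2$. Independently for each $b$, and independently of the $W_b$, draw a Haar unitary $V_b\in U(m)$ and an $m\times m$ matrix $\Gamma_b$ of independent centered complex Gaussians of variance $L^8/m$. Let $P_b$ project onto the first $m'$ columns of $V_b$. We compute a \emph{sketch} $\tilde\Theta_b$ with
\begin{align}\label{eqn:sketch}
\|\tilde\Theta_b-\beta\Theta_bP_b\|_F\le1/m
\end{align}
as follows, writing $W$ for $W_b$. For each of the $m'$ columns $u$, start from $w=0$ and repeat $(y,w)\leftarrow rW(u,w)$ for $O(kL)$ steps, rounding each product to a fixed fine finite grid. The update of $w$ is a contraction with ratio $r\le e^{-1/(2k)}$, so the last $y$ is within $d^{-4}$ of $\Theta_bu$. This gives~\eqref{eqn:sketch}. For fixed $V_b$, the procedure is a finite decision tree that uses $O(m'kL)=O(d/L)$ products with $W_b$.

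The \emph{test vectors} are
\[
c_i:=s^{-1/2}\big((\tilde\Theta_b+\Gamma_b)e_i\big)_{b\le s},\qquad c=(c_1,\dots,c_m).
\]
We say that $y\in\Cx^{sm}$ \emph{passes gate $i$} if $\|y\|\le2$ and $\re\langle c_i,y\rangle\ge2\alpha$. For the analysis we also use the \emph{ideal law} of $(W_1,\dots,W_s,c)$, in which $\tilde\Theta_b$ is replaced by $\Theta_b$. Expectations refer to the actual law unless marked otherwise. The next lemma is proved in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(a)] For each $i$, with probability $1-e^{-\Omega(L^2)}$ we have $\re\langle c_i,\hat y_i\rangle\ge3\alpha$ and $\|c_i\|\le3L^4$.
\item[(b)] The actual law has a density $\mathcal L$ with respect to the ideal law, and $\E_{\rm ideal}\,\mathcal L^2\le\exp(O(sm^2/L^{10}))$.
\end{enumerate}
\end{lemma}

Consider a finite-dimensional Hilbert space with orthogonal projectors $(\Pi_x)_{x\in X}$ that sum to the identity. Each label $x$ specifies a vector $y(x)\in\Cx^{sm}$ and vectors $h_b,h_b'\in\Cx^d$ for $b\le s$. A \emph{query} is a contraction $D$ that commutes with every $\Pi_x$, such that $D\Pi_x$ is a measurable function of $c$ and $(W_bh_b,W_b^*h_b')_{b\le s}$. A \emph{$K$-query state} is a vector $U_KD_K\cdots U_1D_1\psi_0$, where the $D_t$ are queries, the $U_t$ are fixed contractions, and $\psi_0$ is a fixed unit vector.

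The main result of this section says that a short computation that passes all gates contributes almost nothing to any outcome.

\begin{proposition}\label{prop:gates}
Let $K\le d/L$, and let $\psi=U_KD_K\cdots U_1D_1\psi_0$ and $\psi'$ be $K$-query states. Suppose that there are fixed times $t_1,\dots,t_m\in[K]$ such that, for every $i$,
\begin{enumerate}
\item[(i)] $D_t$ does not depend on $c_i$ when $t<t_i$;
\item[(ii)] $D_{t_i}\Pi_x=0$ unless $y(x)$ passes gate $i$.
\end{enumerate}
Then $|\E\langle\psi',\psi\rangle|\le e^{-\Omega(sm)}$.
\end{proposition}

\subsection{A Fourier Bound for Minors}
For an integer $R<d$, let $\cV_R\subset L^2(U(d),\mathrm{Haar})$ be the closed span of the matrix coefficients of those irreducible representations that have a nonzero $U(d-R)$-fixed vector.

\begin{lemma}\label{lem:rank}
A bounded measurable function of $(W_1,\dots,W_s)$ that depends on each $W_b$ only through at most $R$ products $W_bh$ or $W_b^*h$ with fixed vectors $h$ belongs to $\cV_R^{\otimes s}$.
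\end{lemma}
\begin{proof}
A function of $a$ products $Wh$ is invariant under right multiplication by a conjugate of $U(d-a)$. By the Peter--Weyl theorem it lies in $\cV_a$. Left multiplication gives the same for products $W^*h$.

Next, an irreducible representation with a $U(d-a)$-fixed vector is spanned by vectors fixed by conjugates of $U(d-a)$. The tensor product of two such representations, with parameters $a$ and $a'$, is then spanned by vectors fixed by conjugates of $U(d-a-a')$. So each of its constituents has such a vector, and a product of bounded functions in $\cV_a$ and $\cV_{a'}$ lies in $\cV_{a+a'}$. The lemma follows because a bounded function of several arguments is an $L^2$ limit of sums of products of bounded functions of the individual arguments.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $I,J\subseteq[m]$ have size $j$, and put $F_{J,I}:=|\det(\Id-rW_{22})|^2\det\Theta_{J,I}$. The orthogonal projection of $F_{J,I}$ onto $\cV_R$ has norm at most $(d+1)^3(R/d)^{j/2}$.
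\end{lemma}
\begin{proof}
Multiply Lemma~\ref{lem:transfer}(b) by the complex conjugate of its case $j=0$, and group the terms by the sizes $t,t'$ of the two minors. This writes $F_{J,I}$ as a sum of at most $(d+1)^2$ functions $\pm r^{t+t'}\Tr(\pi(W)O)$, where
\[
\pi(W)=\wedge^tW\otimes\overline{\wedge^{t'}W},\qquad O=\sum_{S,S'}|I\cup S\rangle\langle J\cup S|\otimes|S'\rangle\langle S'| .
\]
Here $S,S'\subseteq[d]\setminus[m]$ have sizes $t-j$ and $t'$. The operator $O$ is a partial isometry. Since $S'$ is disjoint from $J$, the vector $|J\cup S\rangle\otimes|S'\rangle$ has weight $+1$ at each coordinate in $J$ under the diagonal torus. Hence $O^*O\preceq Q_J$, where $Q_J$ projects onto the weight spaces whose weight is positive on all of $J$.

By Lemma~\ref{lem:rep}, $\pi$ is a sum of at most $d+1$ inequivalent irreducible representations $\pi_a$, with highest weights $(1^a,0,\dots,0,(-1)^{a'})$, where $a'=a+t'-t$. Only those with $a\le R$ contribute to $\cV_R$. Let $E_a$ project onto $\pi_a$. By Schur orthogonality, the component of $\Tr(\pi(W)O)$ in $\pi_a$ has squared norm
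\[
\frac{\|E_aOE_a\|_F^2}{\dim\pi_a}\le\frac{\Tr(E_aQ_J)}{\dim\pi_a}.
\]
The right-hand side is the fraction of the weights of $\pi_a$, counted with multiplicity, that are positive on $J$. Each weight has at most $a$ positive coordinates, because $\pi_a$ occurs in $\wedge^a\otimes\overline{\wedge^{a'}}$. The multiset of weights is invariant under permutations of the $d$ coordinates. So the fraction is at most $\binom aj/\binom dj\le(R/d)^j$. Summing over $a,t,t'$ proves the lemma.
\end{proof}

\subsection{Proof of the Direct Product Bound}
Expand $\psi$ over paths $\bx=(x_1,\dots,x_K)\in X^K$:
\[
\psi=\sum_\bx\psi_\bx,\qquad\psi_\bx:=U_KD_K\Pi_{x_K}\cdots U_1D_1\Pi_{x_1}\psi_0 .
\]
For a given path, let $y_i=y(x_{t_i})$ be the vector presented at gate $i$, with blocks $y_{i,b}\in\Cx^m$. The next lemma is the exterior algebra proof of Hadamard's inequality, carried out along the circuit.

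\begin{lemma}\label{lem:wedge}
Fix the matrices and the test vectors. For sets $I_1,\dots,I_s\subseteq[m]$ and maps $a_{i,b}\colon\Cx^{sm}\to\Cx^m$,
\[
\Big\|\sum_\bx\psi_\bx\otimes\bigotimes_{b=1}^s\bigwedge_{i\in I_b}a_{i,b}(y_i)\Big\|\le\prod_{i=1}^m\ \sup_{y\text{ passes gate }i}\ \prod_{b:\,i\in I_b}\|a_{i,b}(y)\| .
\]
\end{lemma}
\begin{proof}
Attach $s$ copies of the exterior algebra of $\Cx^m$, each in the state $1$. Just before query $t_i$, controlled on the label $x$, multiply copy $b$ by $a_{i,b}(y(x))$ for every $b$ with $i\in I_b$. By (ii), we may apply zero instead when $y(x)$ does not pass gate $i$. Exterior multiplication by $a$ has norm $\|a\|$, so this controlled operator has norm at most the $i$th factor on the right. All other operators are contractions. The output is the vector on the left, up to a sign that does not depend on the path.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gates}]
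For a path, let $Y_b$ be the $m\times m$ matrix with columns $\sqrt s\,y_{i,b}$. Define the polynomial
\[
\cP(\lambda):=\E\sum_\bx\langle\psi',\psi_\bx\rangle\prod_{b=1}^s\det(\Id+\lambda\Theta_b^*Y_b).
\]
Then $\cP(0)=\E\langle\psi',\psi\rangle$. We show that $\cP$ is never very large on the unit disc, and that it is very small on an arc.

\medskip\noindent\textbf{Step 1: the disc.}
By the Cauchy--Binet formula,
\[
\det(\Id+\lambda\Theta^*Y)=\sum_{|I|=|J|}\lambda^{|I|}\,\overline{\det\Theta_{J,I}}\,\det Y_{J,I}.
\]
Condition on all $V_b$ and $\Gamma_b$. For tuples $\mathbf I=(I_b)_b$ and $\mathbf J=(J_b)_b$ with $|I_b|=|J_b|=j_b$, put
\[
\Phi_{\mathbf I,\mathbf J}:=\sum_\bx\langle\psi',\psi_\bx\rangle\prod_b\det(Y_b)_{J_b,I_b}.
\]
This is a function of $(W_1,\dots,W_s)$. Expand it further over the paths of $\psi'$ and over the leaves of the decision trees that compute the sketches. There are finitely many terms. In each of them $c$ is fixed, and each $W_b$ enters through at most $R=4K+O(d/L)=O(d/L)$ products with fixed vectors. By Lemma~\ref{lem:rank}, $\Phi_{\mathbf I,\mathbf J}\in\cV_R^{\otimes s}$.

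Let $\gamma=L^{-1/8}$. We have $a\le\gamma^{-1}e^{\gamma^2a^2}$ for all $a\ge0$, and $\sum_b\|\sqrt s\,y_b\|^2\le4s$ whenever $y$ passes a gate. Lemma~\ref{lem:wedge} with $a_{i,b}(y)=\sqrt s\,y_b$ therefore gives the pointwise bound
\[
\Big(\sum_{\mathbf J}|\Phi_{\mathbf I,\mathbf J}|^2\Big)^{1/2}\le e^{4\gamma^2sm}\prod_b\gamma^{-j_b}.
\]
The expectation of $\Phi_{\mathbf I,\mathbf J}\prod_b\overline{\det(\Theta_b)_{J_b,I_b}}$ under $\mu^{\otimes s}$ equals $Z^{-s}$ times the Haar inner product of $\bigotimes_bF_{J_b,I_b}$ with $\Phi_{\mathbf I,\mathbf J}$. In this inner product each $F_{J_b,I_b}$ may be replaced by its projection onto $\cV_R$. Apply Lemma~\ref{lem:fourier} and the Cauchy--Schwarz inequality over $\mathbf J$, and then sum over $\mathbf I$. For $|\lambda|\le1$ we obtain
\begin{align}\label{eqn:disc}
|\cP(\lambda)|&\le e^{4\gamma^2sm}\Big[(d+1)^3\sum_{j=0}^m\binom mj^{3/2}\Big(\frac R{\gamma^2d}\Big)^{j/2}\Big]^s\nonumber\\
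&\le e^{4\gamma^2sm}(d+1)^{3s}\Big(1+\Big(\frac R{\gamma^2d}\Big)^{1/3}\Big)^{3sm/2}=\exp\big(O(sm/L^{1/4})\big).
\end{align}
The second line uses $\sum_ja_j^{3/2}\le(\sum_ja_j)^{3/2}$ for $a_j\geq0$.

\medskip\noindent\textbf{Step 2: the arc.}
Let $\varrho=\alpha/8$ and $\lambda=-\varrho e^{\mathrm i\varphi}$ with $|\varphi|\le\alpha/4$. The $i$th column of $\Id+\lambda\Theta_b^*Y_b$ is $a_{i,b}(y_i)$, where now $a_{i,b}(y)=e_i+\lambda\sqrt s\,\Theta_b^*y_b$. If $\|y\|\le2$, then $\|\Theta_b\|\le1$ and $1+a\le e^a$ give
\[
\prod_b\|a_{i,b}(y)\|\le\exp\big(s\re(\lambda\langle\hat y_i,y\rangle)+2s\varrho^2\big).
\]
This is always at most $e^{3\varrho s}$. Say that a vector $y$ that passes gate $i$ \emph{cheats} there if $\re\langle\hat y_i,y\rangle<\alpha$. If it passes without cheating, then $\re(\lambda\langle\hat y_i,y\rangle)\le-\varrho\alpha/2$, and the product is at most $e^{-\varrho\alpha s/4}$.

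For $B\subseteq[m]$, let $\Xi_B$ be the sum of $\psi_\bx\prod_b\det(\Id+\lambda\Theta_b^*Y_b)$ over the paths that cheat exactly at the gates in $B$. Then $|\cP(\lambda)|\le\sum_B\E\|\Xi_B\|$. The vector $\Xi_B$ is produced by the circuit in Lemma~\ref{lem:wedge}, with all $I_b=[m]$ and with $a_{i,b}(y)$ set to zero when the status of $y$ at gate $i$ disagrees with $B$. If $|B|\le\alpha m/32$, that lemma gives
\[
\|\Xi_B\|\le\exp\big(\varrho s(4|B|-\alpha m/4)\big)\le e^{-\varrho\alpha sm/8}.
\]

Suppose that $|B|>\alpha m/32$, and work first under the ideal law. There the vectors $c_i-\hat y_i$ are independent of each other and of the matrices, and their entries are independent complex Gaussians of variance $L^8/(sm)$. Cheating requires $\re\langle c_i-\hat y_i,y\rangle>\alpha$ and $\|y\|\le2$. So, given the matrices, a fixed $y$ cheats at gate $i$ with probability at most $q:=\exp(-\alpha^2sm/(4L^8))$.

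By (i), the state of the circuit after query $t-1$ depends only on the matrices and on those $c_i$ with $t_i<t$. Keeping only the labels that cheat at every $i\in B$ with $t_i=t$ therefore multiplies its expected squared norm by at most $q$ for each such $i$. By induction on $t$,
\[
\E_{\rm ideal}\|\Xi_B\|^2\le e^{6\varrho sm}q^{|B|}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:test}(b) transfer this to the actual law:
\[
\E\|\Xi_B\|\le\exp\big(O(sm^2/L^{10})+3\varrho sm-\Omega(sm^2/L^8)\big)\le e^{-sm},
\]
where we used $m\ge L^9$. Since $s=L^6$, summing over the $2^m$ sets $B$ gives $|\cP(\lambda)|\le e^{-\Omega(sm)}$ on the arc.

\medskip\noindent\textbf{Step 3: the center.}
The function $\log|\cP|$ is subharmonic, so its value at $0$ is at most its mean on the circle $|\lambda|=\varrho$. The arc is a constant fraction of this circle. Together with~\eqref{eqn:disc}, this gives $\log|\cP(0)|\le-\Omega(sm)+O(sm/L^{1/4})=-\Omega(sm)$.
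\end{proof}

\section{Quantum Lower Bound for Escaping from Saddle Points}\label{sec:lower}
In this section a query may apply, controlled on $x\in X$, any unitary that is a measurable function of $x$ and the exact pair $(f(x),\nabla f(x))$. This includes $U_f$ at every precision, its inverse, and its controlled version.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $L=\lceil\log_2(2\kappa T)\rceil$, and suppose that $\min\{n,\kappa,T\}\ge(2L)^C$. Any quantum algorithm that finds an $\epsilon$-approximate local minimum with probability at least $2/3$, for every $\ell$-smooth and $\rho$-Hessian Lipschitz $f\colon\R^n\to\R$ with $f(0)-\inf f\le\Delta$, makes at least
\[
L^{-C}\min\{\sqrt\kappa\,T,\ n+n^{1/3}T\}
\]
queries in the worst case.
\end{theorem}

\subsection{The Hard Function}
We keep the parameters~\eqref{eqn:params}, take $m$ to be a power of two, and fix a number $E\ge1$ of \emph{epochs} such that
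\begin{align}\label{eqn:constraints}
Emk\le2^{L-1},\qquad\text{and}\qquad E=1\ \text{ or }\ k^2\le m .
\end{align}
Set $N=2mE$, $\Lambda=L^{20}$, $\omega=L^{-6}$, $p=L^5$, and $\phi(v)=\sqrt{1+\|v\|^2}-1$. The function $\phi$ is convex and $1$-Lipschitz, has Hessian at most $\Id$, and has a bounded third derivative. It satisfies $\|v\|-1\le\phi(v)\le\min\{\|v\|,\|v\|^2/2\}$.

The variable is $x=(\xi,\zeta)$. The part $\xi=(z,x_0,\dots,x_{L-1})$ consists of a clock $z\in\R$ and registers $x_j\in\R^{20m}$. The part $\zeta=(u,y,w)\in\Cx^{sm}\times\Cx^{sm}\times\Cx^{s(d-m)}$ is regarded as a real vector and holds the linear systems. The function will descend along a hidden path in $\xi$, and this path will be interrupted by gates.

\paragraph{Keys and the path.}
Draw independent uniform unit vectors $v_1,\dots,v_N\in\R^{20m}$, called \emph{keys}. Let $2^{\nu(i)}$ be the largest power of two that divides $i$. A point \emph{finds key $i$} if $\langle x_{\nu(i)},v_i\rangle>0.9\|x_{\nu(i)}\|$. For $\tau\in[0,N]$, put
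\[
\gamma_j(\tau):=\Lambda2^j\sum_{i:\,\nu(i)=j}\big(\min\{1,\ 2(\tau-i+1),\ 2(i+2^j-\tau)\}\big)_+\,v_i .
\]
This path is a binary counter in which a bit receives a fresh key each time it is set. At an integer $\tau$, register $j$ holds a key of length $\Lambda2^j$ if bit $j$ of $\tau$ is one, and is empty otherwise. Call $(i-1,i]$ \emph{slot $i$}. In its first half $(i-1,i-\frac12]$, key $i$ grows in register $\nu(i)$. In its second half, the lower registers are emptied.

\paragraph{Epochs.}
Let $a_e=(2e-1)m$ for $e\in[E]$. For each epoch $e$, draw an independent copy of the matrices and test vectors of Section~\ref{sec:gates}. Let $\cR_e$ be the direct sum of its $s$ residual maps. For $i\in[m]$, slot $a_e+i$ is \emph{gated} by gate $i$ of this copy. Key $a_e$ sits in register $j_*=\log_2m$ and has full length at the start of each of these slots.

A gated slot $i$ with test vector $c'$ has a function $\chi_i(y)\in[0,1]$, the product of fixed smooth cutoffs in $\|y\|^2$ and in $\re\langle c',y\rangle$. It vanishes unless $y$ passes the gate, and it equals $1$ if $\|y\|\le\frac32$ and $\re\langle c',y\rangle\ge\frac52\alpha$. For the other slots put $\chi_i\equiv1$.

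\paragraph{Wells.}
Divide slot $i$ into $2^{\nu(i)+1}\Lambda L^4$ equal parts. The resulting grid points, including $0$, are called \emph{wells}. There are at most $e^p$ of them. Between consecutive wells, $\Lambda\tau$ and each $\gamma_j(\tau)$ move by at most $L^{-4}$. Let $h(\tau)$ be $\omega$ times the number of wells in $(0,\tau]$, so that $h$ grows at rate $2^{\nu(i)+1}\Lambda/L^2$ in slot $i$. For a well $\tau$, define
\[
g_\tau(\xi,y):=\phi(z-\Lambda\tau)+\sum_{j}\Phi(x_j,\gamma_j(\tau))-h(\tau)+b_\tau(y).
\]
Here $\Phi(v,0)=\phi(v)$, and $\Phi(v,\gamma)=20\,\phi(v-\gamma)$ for $\gamma\ne0$. The barrier is $b_\tau=21(1-\chi_i)$ if $\tau$ is in the first half of slot $i$, and $b_\tau=0$ otherwise.

Let $G$ be the soft minimum of the $g_\tau$ defined by
\begin{align}\label{eqn:softmin}
\sum_\tau(G-g_\tau)_+^p=(\omega/2)^p .
\end{align}
Then $\min_\tau g_\tau<G\le\min_\tau g_\tau+\omega/2$. A well is \emph{active} at a point if $g_\tau<G$ there. Deleting inactive wells does not change $G$.

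\paragraph{The linear systems.}
We need a term that drives $y$ to the solution of the current system. It has four ingredients.
\begin{itemize}
\item A smooth curve $\hat u(\cdot)$ in the unit ball, with first three derivatives $O(1)$. It equals $\hat u_i$ within distance $\frac14$ of every integer that is congruent to $i-1$ modulo $m$.
\item A smooth convex radial function $\phi_+\ge0$, with first three derivatives $O(1)$. It vanishes on the unit ball and satisfies $\phi_+(v)\ge\|v\|-2$.
\item The function $Q(v)=\|v\|^2/(1+\|v\|^2/k^6)$.
\item Switches $\theta_e(\xi)\in[0,1]$. If $E=1$, let $\theta_1\equiv1$. Otherwise let $\theta_e(\xi)=\theta(x_{j_*}/(\Lambda m)-v_{a_e})$, where $\theta$ is a fixed smooth radial bump that equals $1$ up to radius $0.1$ and vanishes beyond radius $0.2$. In this case every point in the support of $\theta_e$ finds key $a_e$.
\end{itemize}
The hard function is
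\begin{align}\label{eqn:hard}
f:=G+L^{14}\Psi,\qquad\Psi:=\phi\big(u-\hat u(z/\Lambda)\big)+\phi_+(y,w)+\sum_e\theta_e(\xi)\,Q(\cR_e\zeta).
\end{align}

An instance is \emph{regular} if distinct keys have inner product at most $\frac12$ and all test vectors satisfy the bounds of Lemma~\ref{lem:test}(a). By that lemma and Lemma~\ref{lem:conc}, an instance is regular with probability at least $0.99$. In a regular instance, a point finds at most one key per register, because $2\arccos0.9<\pi/3$. Also, the switches have disjoint supports.

\subsection{Location of the Approximate Local Minima}
\begin{proposition}\label{prop:function}
There is $\rho_0=L^{O(1)}$ such that every regular instance has the following properties.
\begin{enumerate}
\item[(a)] $f$ has at most $\rho_0mk$ variables, is $\rho_0k^2$-smooth and $\rho_0$-Hessian Lipschitz, and satisfies $f(0)-\inf f\le\rho_0Em$.
\item[(b)] Every point with $\|\nabla f\|\le1/\rho_0$ and $\nabla^2f\succeq-\Id$ finds key $N$.
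\end{enumerate}
\end{proposition}

We first show that a well is invisible from points that do not find the nearby keys.

\begin{lemma}\label{lem:hidden}
Let $\tau$ be a well in slot $i$, and consider a point that does not find key $i$. In each of the following cases there is an integer $\tau'<\tau$ with $g_\tau\ge g_{\tau'}+1$, so that $\tau$ is inactive near the point:
\begin{enumerate}
\item[(a)] $\tau$ is in the second half of the slot;
\item[(b)] $\chi_i(y)=0$;
\item[(c)] $i\ge2$ and the point does not find key $i-1$.
\end{enumerate}
This holds for arbitrary keys and arbitrary continuous functions $\chi_i$ with values in $[0,1]$.
\end{lemma}
\begin{proof}
Let $j=\nu(i)$. For $a>0$,
\[
\|x_j-av_i\|^2\ge\|x_j\|^2+a^2-1.8a\|x_j\|\ge(\|x_j\|+a)^2/25 .
\]
Hence $\Phi(x_j,av_i)-\Phi(x_j,0)\ge4a-20$. In any register we also have $\Phi(v,\gamma)-\Phi(v,0)\ge-\|\gamma\|$.

In case (a), take $\tau'=i-2^j$. At $\tau'$ the registers $0,\dots,j$ are empty, and the higher ones are the same as at $\tau$. At $\tau$, key $i$ has length $\Lambda2^j$, and the keys in the lower registers have total length less than $\Lambda2^j$. The clock terms differ by at most $\Lambda2^j$, and
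\[
h(\tau)-h(\tau')\le\frac{2\Lambda}{L^2}\sum_{b=1}^{2^j}2^{\nu(b)}\le\frac{2\Lambda}{L^2}(j+1)2^j\le\Lambda2^j .
\]
Integer wells have no barrier. So $g_\tau-g_{\tau'}\ge4\Lambda2^j-20-3\Lambda2^j\ge\Lambda-20$.

It remains to treat $\tau=i-1+t$ with $0<t\le\frac12$. Here
\[
g_\tau-g_{i-1}\ge(8t\Lambda2^j-20)-t\Lambda-2t\Lambda2^j/L^2+b_\tau\ge b_\tau-20 .
\]
In case (b) this is at least $1$. In case (c) it is at least $-20$, and we apply the bound from case (a) to the well $i-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:function}]
We take $\rho_0$ to be a sufficiently large power of $L$.

(a) The number of real variables is $1+20mL+2s(d+m)$. The first three derivatives of each $g_\tau$ are $L^{O(1)}$, and by Lemma~\ref{lem:softmin} so are those of $G$. For $0\le j\le3$, the $j$th derivative of $Q$ is $O(k^{6-3j})$. Since $\|\cR_e\|\le2k$, that of $Q\circ\cR_e$ is $O(k^{6-2j})$. By~\eqref{eqn:constraints}, that of $\theta_e$ is $O(k^{-2j})$. The switches have disjoint supports, so $\Psi$ has second derivative $O(k^2)$ and third derivative $O(1)$. Finally, $f(0)\le1+L^{14}$ and $f\ge-h(N)\ge-\Lambda N$.

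(b) Consider a point with $\|\nabla f\|\le L^{-6}$ that does not find key $N$. We exhibit a direction of curvature below $-1$.

\medskip\noindent\textbf{Step 1: the current linear system is solved.}
By Lemma~\ref{lem:softmin}, $\|\nabla_\zeta G\|=O(L^4)$, so $\|\nabla_\zeta\Psi\|=O(L^{-10})$. Let $e$ be the epoch whose switch has $\xi$ in its support, or any epoch if there is none. By Lemma~\ref{lem:transfer}(a), there is $\zeta^*=(u^*,y^*,w^*)$ with $u^*=\hat u(z/\Lambda)$, $\cR_e\zeta^*=0$, and $\|(y^*,w^*)\|\le1$. Put $v=\cR_e\zeta$. The convexity of $\phi$ and $\phi_+$ gives
\begin{align}\label{eqn:euler}
\langle\nabla_\zeta\Psi,\zeta-\zeta^*\rangle\ge\phi(u-u^*)+\phi_+(y,w)+\frac{2\theta_e\|v\|^2}{(1+\|v\|^2/k^6)^2}.
\end{align}
The right-hand side is at least $\|\zeta-\zeta^*\|-4$. Hence $\|\zeta-\zeta^*\|\le5$ and $Q(v)\le\|v\|^2\le100k^2$. The first two derivatives of $\theta_e$ are $O(1/(\Lambda k^2))$, so
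\begin{align}\label{eqn:weak}
\|\nabla_\xi\Psi\|+\|\nabla_\xi^2\Psi\|=O(1/\Lambda),\qquad\text{and therefore}\qquad\|\nabla_\xi G\|=O(L^{-6}).
\end{align}
Moreover, each term on the right of~\eqref{eqn:euler} is $O(L^{-10})$. If $\theta_e=1$ and $u^*=\hat u_i$, it follows that $\|u-\hat u_i\|+\|v\|=O(L^{-5})$. Lemma~\ref{lem:transfer}(a) then gives $\|y-\hat y_i\|=O(L^{-5})$, and regularity gives $\chi_{a_e+i}(y)=1$.

\medskip\noindent\textbf{Step 2: every active well has $\|\nabla_\xi g_\tau\|\ge L^{-4}/2$.}
By Lemma~\ref{lem:hidden}(a), the last well $N$ is inactive. So an active well $\tau$ has a successor $\tau^+$. Suppose that $\|\nabla_\xi g_\tau\|<L^{-4}/2$. Then $z$ is within $L^{-4}$ of $\Lambda\tau$, and each $x_j$ is within $L^{-4}$ of $\gamma_j(\tau)$. The clock and register terms of $g_{\tau^+}$ thus sum to at most $40(L+1)L^{-8}\le\omega/2$.

The barrier can increase from $\tau$ to $\tau^+$ only if $\tau=a_e+i-1$ for some $e\in[E]$ and $i\in[m]$. In that case $\theta_e=1$ and $u^*=\hat u_i$, so $b_{\tau^+}=0$ by Step 1. Since $h(\tau^+)=h(\tau)+\omega$, we get $g_{\tau^+}\le g_\tau-\omega/2$. This implies $G\le g_\tau$, a contradiction.

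\medskip\noindent\textbf{Step 3: negative curvature.}
The point finds at most $L$ keys. By Lemma~\ref{lem:hidden}(c), the active wells lie in at most $2L+1$ slots. A slot involves at most one key per register, and $\nabla_{x_j}g_\tau$ is a multiple of $x_j-\gamma_j(\tau)$. So the active gradients $\nabla_\xi g_\tau$ span a space of dimension at most $5L^2$.

Draw an active well from the distribution in Lemma~\ref{lem:softmin}. The mean of $\nabla_\xi g_\tau$ is $\nabla_\xi G$. By~\eqref{eqn:weak} and Step 2, its covariance has trace at least $L^{-8}/8$. Hence the variance in some unit direction is at least $L^{-10}/40$. Since $\nabla_\xi^2g_\tau\preceq20\,\Id$, Lemma~\ref{lem:softmin} and~\eqref{eqn:weak} bound the second derivative of $f$ in this direction by
\[
21-\frac{2(p-1)}\omega\cdot\frac{L^{-10}}{40}\le21-\frac L{40}<-1 .\qedhere
\]
\end{proof}

\subsection{Proof of the Quantum Lower Bound}
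\begin{proposition}\label{prop:hybrid}
Let $K=\lfloor d/L\rfloor$. The output of an algorithm with fewer than $EK$ queries finds key $N$ with probability at most $0.01$, on average over the instance.
\end{proposition}
\begin{proof}
Defer all measurements and pad the algorithm to $EK$ queries, the last of which is made at the output. For a random vector $\psi$, write $\|\psi\|_2=(\E\|\psi\|^2)^{1/2}$.

For $i\ge m$, let $f_i$ be defined as in~\eqref{eqn:hard}, using only the wells $\tau\le i$ and the epochs with $a_e\le i$. It does not depend on the keys after $i$ or on the omitted epochs. Split the queries into $E$ rounds of $K$ queries. In the \emph{scheduled run}, round $e$ uses $f_{2em}$ in place of $f$. We claim that
\begin{align}\label{eqn:claim}
\Pr[\text{a given query of round $e$ in the scheduled run finds a key}\ge2em]\le2^{-m}.
\end{align}
By Lemma~\ref{lem:hidden}(c) and the choice of the switches, $f=f_{2em}$ near every point that finds no key $\ge2em$. So~\eqref{eqn:claim} and Lemma~\ref{lem:bbbv} show that the true and scheduled runs differ by at most $2EK2^{-m/2}$ in $\|\cdot\|_2$. Applying~\eqref{eqn:claim} to the last query then proves the proposition.

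To prove~\eqref{eqn:claim}, fix a query in round $e$, and let $K'<K$ be the number of earlier queries in that round. Let $\Pi$ project onto the points that find a key $\ge2em$. The state at the start of the round is independent of the matrices and test vectors of epoch $e$, and of all keys after $2(e-1)m$.

For $B\subseteq[m]$, let $f^B$ be $f_{2em}$ with the gates in $B$ \emph{blocked}, meaning that $\chi_{a_e+i}$ is replaced by $0$ for $i\in B$. Let $\psi^B$ be the state just before the chosen query when round $e$ uses $f^B$. We must bound $\|\Pi\psi^\emptyset\|_2^2$.

\medskip\noindent\textbf{One blocked gate stops the algorithm.}
Let $B\ne\emptyset$ and $i=a_e+\min B$. By Lemma~\ref{lem:hidden}(b) and (c), $f^B=f_{i-1}$ near every point that finds no key $\ge i$. The run that uses $f_{i-1}$ in round $e$ is independent of these keys. By Lemma~\ref{lem:conc}, each of its query points finds one of them with probability at most $Ne^{-8m}$. Lemma~\ref{lem:bbbv} gives $\|\Pi\psi^B\|_2\le2K\sqrt N\,e^{-4m}\le8^{-m}$. Therefore
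\begin{align}\label{eqn:mobius}
\|\Pi\psi^\emptyset\|_2^2\le4^{-m}+\Big|\E\Big\langle\Pi\psi^\emptyset,\sum_{B\subseteq[m]}(-1)^{|B|}\psi^B\Big\rangle\Big| .
\end{align}

\medskip\noindent\textbf{The alternating sum passes every gate.}
For $\mathbf t\in[K'+1]^m$, let $\psi(\mathbf t)$ be the state obtained when gate $i$ is blocked exactly in the queries $t<t_i$ of the round. Thus $t_i=1$ means never blocked, and $t_i=K'+1$ means always blocked. Telescoping in each coordinate gives
\[
\sum_B(-1)^{|B|}\psi^B=\sum_{\mathbf t\in[K']^m}\ \sum_B(-1)^{|B|}\psi(\mathbf t+\mathbf 1_B).
\]
Fix $\mathbf t$, and put $I_t=\{i:t_i=t\}$ and $B_t=\{i:t_i>t\}$. Let $O_t^B$ be the $t$th query of the round when it is made to $f^B$. The inner sum factors over the queries. It equals $2^m$ times the output of the circuit whose $t$th query is
\[
D_t=2^{-|I_t|}\sum_{B\subseteq I_t}(-1)^{|B|}\,O_t^{B\cup B_t}.
\]

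Condition on the keys and on the other epochs. The value and gradient of $f^B$ at a point depend on $W_b$ only through the test vectors and the products $W_b(u_b,\sqrt k\,w_b)$ and $W_b^*(y_b,\sqrt k\,w_b)$. So $D_t$ is a query in the sense of Section~\ref{sec:gates}, and $\Pi\psi^\emptyset$ is a $K'$-query state. If $t<t_i$, then gate $i$ is blocked in every term of $D_t$, so $D_t$ does not depend on $c_i$. If $y(x)$ does not pass gate $i$, then blocking this gate changes nothing near $x$, so the terms of $D_{t_i}\Pi_x$ cancel in pairs.

Proposition~\ref{prop:gates} therefore applies to each $\mathbf t$. The right-hand side of~\eqref{eqn:mobius} is at most $4^{-m}+(2K)^me^{-\Omega(sm)}$. Since $K\le2^L$ and $s=L^6$, this is at most $2^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(n',\kappa',T')=(n,\kappa,T)/\rho_0^3$. If $C$ is large, the hypothesis forces $L$ to be large and $n',\kappa',T'\ge L^{20}$. Suppose that $m,k,E$ are admissible for the construction and satisfy
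\[
mk\le n',\qquad k^2\le\kappa',\qquad Em\le T'.
\]
These inequalities imply $Emk\le2^{L-1}$. With $\rho=\rho_0$ and $\epsilon=1/\rho_0$, Proposition~\ref{prop:function}(a) shows that the quantities~\eqref{eqn:kT} of a regular instance are at most $\rho_0k^2\le\kappa$ and $\rho_0^3Em\le T$. After rescaling and adding unused coordinates, it is a valid input. By Proposition~\ref{prop:function}(b), the output of a correct algorithm finds key $N$ with probability at least $0.99\cdot\frac23$. By Proposition~\ref{prop:hybrid}, the algorithm makes $\Omega(Emk/L)$ queries. It remains to choose the parameters.

If $n'^{2/3}\le T'$, let $m$ be the largest power of two that is at most $n'^{2/3}$. Take $k=\lfloor\min\{\sqrt{\kappa'},\sqrt m\}\rfloor$ and $E=\lfloor T'/m\rfloor$. Then $Emk=\Omega(\min\{\sqrt{\kappa'}\,T',\,n'^{1/3}T'\})$, and in this case $n'\le n'^{1/3}T'$.

If $n'^{2/3}>T'$, let $m$ be the largest power of two that is at most $\min\{T',n'/2\}$. Take $k=\lfloor\min\{\sqrt{\kappa'},n'/m\}\rfloor$ and $E=1$. Then $Emk=\Omega(\min\{\sqrt{\kappa'}\,T',\,n'\})$, and in this case $n'>n'^{1/3}T'$.

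Both choices satisfy $m\ge L^9$, $k\ge2$, and~\eqref{eqn:constraints}. Both give $Emk=\Omega(\min\{\sqrt{\kappa'}\,T',\ n'+n'^{1/3}T'\})$, which proves the theorem.
\end{proof}

For fixed $\ell,\rho,\Delta$ we have $\kappa=\Theta(\epsilon^{-1/2})$ and $T=\Theta(\epsilon^{-3/2})$, and the additive term $n$ changes the minimum by at most a constant factor. Theorem~\ref{thm:main} thus follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\appendix
\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Properties of the Transfer Matrix}\label{app:transfer}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(a) Take $\sqrt k\,w=r(\Id-rW_{22})^{-1}W_{21}u$. Then $rW(u,\sqrt k\,w)=(\Theta u,\sqrt k\,w)$. Comparing norms and using $k(1-r^2)=1$ gives $\|\Theta u\|^2+\|w\|^2=r^2\|u\|^2$. The bound $\|\cR\|\le2k$ follows from the triangle inequality. For the last claim, subtract this solution so that $u=0$, and put $v=\cR(0,y,w)$. Then $\|(y,\sqrt k\,w)\|\le r\sqrt k\,\|w\|+\|v\|/\sqrt k$. Squaring gives $\|y\|^2+\|w\|^2\le2\|w\|\|v\|+\|v\|^2$, and so $\|y\|^2\le2\|v\|^2$.

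(b) By the Schur complement formula, the left-hand side equals
\[
(-1)^{d-m}\det\begin{pmatrix}r(W_{11})_{J,I}&r(W_{12})_{J,\cdot}\\r(W_{21})_{\cdot,I}&rW_{22}-\Id\end{pmatrix}.
\]
Expanding in the diagonal entries $-1$ gives the right-hand side.

(c) By Schur orthogonality for the representations $\wedge^t$, distinct minors of a Haar unitary are orthogonal, and a $t\times t$ minor has mean square $1/\binom dt$. Put $q_t=r^{2t}\binom{d-m}t/\binom dt$ for $0\le t\le d-m$. Part (b) with $j=0$ and $j=1$ gives
\[
Z=\sum_tq_t\in[1,k],\qquad Z\,\E_\mu\|\Theta e_i\|^2=mr^2\sum_tq_t\,\frac{t+1}{d-t}\ge\frac1{2k}\sum_t(t+1)q_t .
\]
A random $t$-subset of $[d]$ avoids $[m]$ with probability at least $1-t/k$. So $q_t\ge(1-t/k)^2\ge\frac12$ for $t\le k/4$, and the last sum is at least $k^2/64$. Hence $\E_\mu\|\Theta e_i\|^2\ge\frac1{128}=4\alpha$.
\end{proof}

\subsection{Properties of the Test Vectors}\label{app:test}
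\begin{proof}[Proof of Lemma~\ref{lem:test}]
(a) By~\eqref{eqn:sketch}, up to an error of $1/m$,
\[
\re\langle c_i,\hat y_i\rangle=\frac1s\sum_b\re\langle\beta\Theta_bP_be_i,\Theta_be_i\rangle+\frac1s\sum_b\re\langle\Gamma_be_i,\Theta_be_i\rangle .
\]
The terms of the first sum are independent and bounded by $L^2$. Since $\E[\beta P_b]=\Id$, each has mean at least $4\alpha$. By Hoeffding's inequality, their average is at least $3.5\alpha$ except with probability $e^{-\Omega(s/L^4)}=e^{-\Omega(L^2)}$. Given the matrices, the second average is a centered Gaussian of variance at most $L^8/(sm)\le L^{-7}$. This proves the first bound. For the second, the Gaussian part of $c_i$ has norm at most $2L^4$ except with probability $e^{-\Omega(sm)}$, and the rest has norm at most $L^2+1$.

(b) Condition on the matrices $W_b$. The blocks are then independent, so it suffices to treat one. Under the ideal law we see $\Theta+\Gamma$. Under the actual law this is shifted by $M=\tilde\Theta-\Theta$, which is a function of $V$. Integrating the product of two Gaussian likelihood ratios shows that the second moment of the density is
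\[
\E\exp\big(\lambda\re\langle M,M'\rangle_F\big),\qquad\lambda=2m/L^8,
\]
where $M'$ is an independent copy of $M$. Since $\|\beta P-\Id\|_F^2=(\beta-1)m$, we have $\|M'\|_F\le2\sqrt{\beta m}$.

Fix $M'$. By~\eqref{eqn:sketch}, $\re\langle M,M'\rangle_F\le1+F(V)$, where $F(V)=\re\langle\Theta(\beta P-\Id),M'\rangle_F$. The function $F$ has mean zero and is $4\beta^{3/2}\sqrt m$-Lipschitz in Frobenius norm. By Lemma~\ref{lem:conc}, the second moment is at most $\exp(\lambda+O(\lambda^2\beta^3))=\exp(O(m^2/L^{10}))$. Multiplying over the $s$ blocks finishes the proof.
\end{proof}

\subsection{Derivatives of the Soft Minimum}
\begin{lemma}\label{lem:softmin}
The function $G$ in~\eqref{eqn:softmin} is $C^3$. If the first three derivatives of all $g_\tau$ are $L^{O(1)}$, then so are those of $G$. Draw $\tau$ with probability proportional to $(G-g_\tau)_+^{p-1}$. Then the derivatives along any line satisfy
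\[
G'=\E_\tau\,g_\tau',\qquad G''\le\E_\tau\,g_\tau''-\frac{2(p-1)}\omega\Var_\tau(g_\tau').
\]
\end{lemma}
\begin{proof}
Smoothness follows from the implicit function theorem. Put $\eta=\omega/2$, $\delta_\tau=G-g_\tau$, and $a_\tau=(\delta_\tau)_+/\eta\in[0,1]$. Differentiating $\sum a_\tau^p=1$ three times gives
\begin{align*}
0&=\sum a_\tau^{p-1}\delta_\tau',\\
0&=\sum a_\tau^{p-1}\delta_\tau''+\frac{p-1}\eta\sum a_\tau^{p-2}(\delta_\tau')^2,\\
0&=\sum a_\tau^{p-1}\delta_\tau'''+\frac{3(p-1)}\eta\sum a_\tau^{p-2}\delta_\tau'\delta_\tau''+\frac{(p-1)(p-2)}{\eta^2}\sum a_\tau^{p-3}(\delta_\tau')^3 .
\end{align*}
The first two identities and $a_\tau^{p-2}\ge a_\tau^{p-1}$ give the stated formulas. There are at most $e^p$ wells, so H\"older's inequality gives $1\le\sum a_\tau^{p-j}\le e^j$ for $j=1,2,3$. The identities then bound $G'$, $G''$, and $G'''$ in turn by $L^{O(1)}$. Polarization turns these bounds along lines into bounds on the derivative tensors.
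\end{proof}

\subsection{Existing Lemmas}
\begin{lemma}[{Jordan's algorithm~\cite{Jor05,CCLW20}, as stated in~\cite[Lemma 5]{ZLL21}}]\label{lem:jordan}
Let $f$ be $\ell$-smooth, and let the evaluation oracle have error at most $\delta_q$. With $O(1)$ queries one can compute an estimate of $\nabla f(x)$ such that, for every $t>1$, its error exceeds $400tn\sqrt{\delta_q\ell}$ with probability less than $n/(t-1)$.
\end{lemma}

\begin{lemma}[Hybrid argument~\cite{BBBV97}]\label{lem:bbbv}
Consider two runs of a unitary query algorithm whose $t$th oracles agree on the kernel of a projector $\Pi_t$. Let $\psi_t$ be the state of the first run just before query $t$. After $K$ queries, the two states differ in norm by at most $2\sum_{t\le K}\|\Pi_t\psi_t\|$.
\end{lemma}

\begin{lemma}[Pieri and branching rules; see~\cite{GW09}]\label{lem:rep}
The representation $\wedge^t\otimes\overline{\wedge^{t'}}$ of $U(d)$ is the direct sum, with multiplicity one, of the irreducible representations with highest weights $(1^{t-i},0,\dots,0,(-1)^{t'-i})$ for $\max\{0,t+t'-d\}\le i\le\min\{t,t'\}$. If an irreducible representation has a nonzero $U(d-R)$-fixed vector, then its highest weight has at most $R$ positive entries.
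\end{lemma}

\begin{lemma}[{Concentration of measure; see, e.g.,~\cite{Mec19}}]\label{lem:conc}
If $v$ is a uniform unit vector in $\R^D$ and $u$ is a fixed unit vector, then $\Pr[\langle u,v\rangle\ge t]\le e^{-Dt^2/2}$ for $t\ge0$. If $V$ is Haar distributed on $U(m)$ and the real function $F$ is $a$-Lipschitz in Frobenius norm, then $\E e^{\lambda(F(V)-\E F(V))}\le e^{O(\lambda^2a^2/m)}$ for all real $\lambda$.
\end{lemma}

\end{document}
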